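\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx,parskip}
\usepackage[round]{natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Minimax Estimation of Value Functions]{Minimax Estimation of Value Functions in High-Dimensional Dynamic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper finds the minimax mean square rate for an approximately sparse value function $V_0$, given $n$ stationary transitions and $p\ge n$ basis functions. Let $\beta$ be the discount factor, $\xi\neq 1/2$ the sparsity index, and $N=n/\ln p$. With a known bounded reward, the risk for $(1-\beta)V_0$ has order
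\[
\min\big\{1,\ ((1-\beta)N)^{-2\xi/(2\xi+1)}+(1-\beta)^{-1}N^{-2\xi}\big\},
\]
with constants free of $\beta$. The lower bound is proved for $\beta\ge1/2$ and $n^5\le p\le n^C$. The upper bound improves the Lasso rate of \citet{CNS}. It is faster by a power of $n$, drops the restriction $\xi>1/2$, and needs no estimate of the transition operator. The second term shows that, for $\xi<1/2$, the sample size must grow faster than linearly in the horizon. The estimator recovers the value function from welfare metrics, each computed by one pass of a dual recursion. A Lasso version is minimax when $\xi>1/2$. Parallel results hold for the dynamic dual representation.
\end{abstract}

\maketitle

\section{Introduction}

Welfare comparisons in dynamic models are comparisons of value functions. When the state includes many characteristics or a long history, the value function has to be estimated with regularization. The accuracy of that step determines whether debiased inference on welfare is possible.

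\citet{CNS}, henceforth CNS, give a Lasso estimator for this purpose. Suppose that $s$ out of $p$ basis functions approximate $V_0$ with error $O(s^{-\xi})$, where $\xi>1/2$. Suppose also that the per-period reward and the transition operator can both be estimated at rate $n^{-d_V}$, for some $d_V<1/2$. Their Theorem 7.1 then gives, for a fixed discount factor $\beta$ and every $c>0$,
\begin{align}\label{eq:cns}
\|\widehat V-V_0\|=o_P\big(n^{c}\,n^{-2d_V\xi/(2\xi+1)}\big).
\end{align}
Their Theorem 7.2 is the counterpart for the dynamic dual representation. The condition on the operator is demanding. It involves a high-dimensional regression for each of the $p$ basis functions, and sparsity of $V_0$ does not make these regressions sparse.

The first contribution of this paper is to remove the operator. For fixed $\beta$ and every $\xi>0$, we construct an estimator with
\begin{align}\label{eq:fixed}
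\|\widehat V-V_0\|=O_P\big((\ln p/n)^{\xi/(2\xi+1)}+\zeta_n\big),
\end{align}
where $\zeta_n$ is the error in the estimated reward. When $p$ is polynomial in $n$ and $\zeta_n=O(n^{-d_V})$, as in CNS, both terms are smaller than \eqref{eq:cns} by a power of $n$. The estimator does not use the value of $\xi$.

The main contribution is the exact dependence on the discount factor. This matters in applications: CNS use $\beta=0.99$, so each power of $(1-\beta)^{-1}$ is a factor of one hundred. We show that the minimax mean square error for $(1-\beta)V_0$ has order
\begin{align}\label{eq:rate}
\varepsilon_n^2=\min\left\{1,\ \left(\frac{\ln p}{(1-\beta)n}\right)^{\frac{2\xi}{2\xi+1}}+\frac{1}{1-\beta}\left(\frac{\ln p}{n}\right)^{2\xi}\right\}.
\end{align}
The first term is the rate for a sparse regression with $(1-\beta)n$ observations. The second comes from components of the value function that are too spread out to be detected and yet change the persistence of rewards. When $\xi<1/2$ it takes over at long horizons, and no estimator avoids it.

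The method reverses the usual order of estimation. We first estimate welfare metrics from their dual representation, with weights produced by a recursion. The weights need not converge to anything. It is enough that they balance the basis functions. We then recover the value function from these metrics.

\subsection{Literature Review}

Several sparse estimators already avoid the transition operator. \citet{GLMH} bound the in-sample error of Lasso-TD along a trajectory, under a compatibility condition. Their bound multiplies the approximation error by a power of the horizon. \citet{Geist} study a Dantzig selector, and \citet{Zhao} a group version for sparse additive models. \citet{Hao} give upper and lower bounds for policy values when the transition itself is sparse. These papers do not determine the minimax risk under approximate sparsity. We take that function class from \citet{BCNZ}, who study the static problem.

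Two papers are closest on the role of the horizon. \citet{DWW} obtain optimal rates over kernel classes. Their worst-case horizon exponent, for smoothness above $1/2$, is that of the first term in \eqref{eq:rate}. See also \citet{ChenQi} for smoothness classes. \citet{MPW} show that the factor of order $(1-\beta)^{-1}$ on the squared approximation error, which goes back to \citet{TVR}, cannot be removed when that error is unrestricted. We show that it can be moved onto a much smaller quantity when the error is itself approximately sparse, and that what remains is unavoidable. To our knowledge, the second term of \eqref{eq:rate} and the oracle inequality behind it are new.

The ingredients have precedents. Temporal difference recursions for density ratios appear in \citet{HM} and \citet{GB}, and a fitted version in \citet{vdLK}. Balancing without a model for the weights is the idea of \citet{AIW}. See \citet{UHJ} for dynamic balancing and \citet{VTS} for sequential forecasts that control moments on every sample path. Our update is the $p$-norm algorithm \citep{Gentile}, which \citet{ML} applied to temporal differences. Our selection criterion has the form used by \citet{BBS}, and \citet{vdLSK} compare value functions by tournaments. The lower bound combines hidden states, as in \citet{MPW}, with a sparse mixture, as in \citet{ITV}.

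Section \ref{sec:setup} states the assumptions. Section \ref{sec:dual} introduces the dual recursion. Section \ref{sec:main} contains the estimators and the main results, and Section \ref{sec:concl} lists open questions. Appendices \ref{app:upper} and \ref{app:lower} prove the upper and lower bounds.

\section{Setup}\label{sec:setup}

Let $X$ and $X_+$ be consecutive states of a stationary Markov process, $\zeta_0$ the per-period reward, and $\beta\in[0,1)$ a known discount factor. The value function is $V_0(x)=\sum_{t\ge0}\beta^t\E[\zeta_0(X_t)\mid X_0=x]$. To compare across discount factors, we put it in per-period units:
\[
\tau=1-\beta,\qquad v_0=\tau V_0 .
\]
Then $v_0$ is the unique bounded solution of
\begin{align}\label{eq:bellman}
v_0(X)=\tau\zeta_0(X)+\beta\E[v_0(X_+)\mid X].
\end{align}
An estimator $\widehat v$ of $v_0$ gives the estimator $\widehat V=\widehat v/\tau$ of $V_0$.

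Let $b=(b_1,\dots,b_p)'$ be the basis functions and $N=n/\ln p$. Write $\langle f,g\rangle=\E[f(X)g(X)]$ and $\|f\|^2=\langle f,f\rangle$. The sample average is $\Pn$, the number of nonzero entries of $\rho$ is $\|\rho\|_0$, and $\cl(t)=\max\{-1,\min\{1,t\}\}$.

\begin{assumption}\label{ass:data}
(1) The pairs $(X_i,X_{i+})_{i=1}^n$ are i.i.d., and $X$ and $X_+$ have the same distribution. (2) $|\zeta_0|\le1$. (3) $|b_j|\le1$ for all $j$, and $3\le n\le p$. (4) An estimate $\widehat\zeta$ with $|\widehat\zeta|\le1$ is computed from an independent sample.
\end{assumption}

All statements are conditional on $\widehat\zeta$, and $\zeta_n=\|\widehat\zeta-\zeta_0\|$. A known reward corresponds to $\zeta_n=0$. Other finite bounds on $\zeta_0$ and $b_j$ reduce to these by rescaling.

\begin{assumption}\label{ass:sparse}
For some positive constants $\underline\lambda$, $A$ and $\xi$: (1) the smallest eigenvalue of $G=\E[b(X)b(X)']$ is at least $\underline\lambda$; (2) for $s=1,\dots,p$,
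\[
\sigma_s:=\min_{\|\rho\|_0\le s}\|v_0-b'\rho\|\le As^{-\xi}.
\]
\end{assumption}

Assumption \ref{ass:sparse} restricts the transition only through the value function. Remark \ref{rm:compare} compares these conditions with those of CNS.

\section{Recursive Dual Estimation of Welfare Metrics}\label{sec:dual}

For a known weight $w$ with $|w|\le1$, consider the welfare metric $\delta(w)=\langle w,v_0\rangle$. The dual representation of CNS states that $\delta(w)=\langle a,\zeta_0\rangle$, where $a$ solves the backward equation
\begin{align}\label{eq:backward}
\E[\tau w(X_+)+\beta a(X)-a(X_+)\mid X_+]=0.
\end{align}
Our assumptions do not allow $a$ to be estimated. We construct instead a sequence $a_1,\dots,a_n$ whose residuals in \eqref{eq:backward} are nearly orthogonal to $b$ in the sample.

Let $q=2\ln p$, $\Psi(S)=\|S\|_q^2/2$ and $\eta=\kappa/(e\ln p)$, where $\kappa=1/4$ unless stated otherwise. Starting from $S_0=0\in\mathbb R^p$, compute for $i=1,\dots,n$
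\begin{align}\label{eq:recursion}
\begin{split}
a_i(x)&=\cl\big(\eta\, b(x)'\nabla\Psi(S_{i-1})\big),\\
d_i&=\tau w(X_{i+})+\beta a_i(X_i)-a_i(X_{i+}),\\
S_i&=S_{i-1}+b(X_{i+})d_i .
\end{split}
\end{align}
The estimator of the welfare metric is
\begin{align}\label{eq:deltahat}
\widehat\delta(w)=\frac1n\sum_{i=1}^n a_i(X_i)\widehat\zeta(X_i).
\end{align}
It takes $O(np)$ operations. To describe its error, define for $\rho\in\mathbb R^p$
\[
B_\rho^2=\frac1\tau\Big(\Pn(v_0-b'\rho)^2(X_+)+\frac{\|\rho\|_1^2}{N}\Big)+\Pn(\widehat\zeta-\zeta_0)^2(X).
\]

\begin{proposition}[Error Bound for Welfare Metrics]\label{prop:metric}
Suppose Assumption \ref{ass:data} holds. There is an absolute constant $C_0$ such that, for every $|w|\le1$, $\rho\in\mathbb R^p$ and $t>0$, with probability at least $1-3e^{-t}$,
\[
|\widehat\delta(w)-\delta(w)|\le C_0\Big(\|w\|+\sqrt{\frac{t}{n\tau}}\Big)\Big(\sqrt{\frac{t}{n\tau}}+B_\rho\Big).
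\]
\end{proposition}

Proposition \ref{prop:metric} has two features that we use below. The error shrinks with $\|w\|$, which yields fast rates. The term $B_\rho$ depends on neither $w$ nor $t$, so it does not grow when the bound is applied to exponentially many weights.

\section{Minimax Rates for Value Function and Dynamic Dual Representation}\label{sec:main}

\subsection{Pairwise Criterion for Value Function}

For two candidates $f$ and $g$ bounded by one,
\[
\|f-v_0\|^2-\|g-v_0\|^2=4\,\delta\big((g-f)/2\big)+\|f\|^2-\|g\|^2 .
\]
Comparing their errors therefore amounts to estimating a welfare metric. Define
\[
T(f,g)=4\,\widehat\delta\big((g-f)/2\big)+\Pn(f^2-g^2)(X).
\]
Let $\mathcal V$ be a finite set of functions bounded by one, with complexities $L(f)$ satisfying $\sum_{f\in\mathcal V}e^{-L(f)}\le1$. For a constant $K$, set $\pen(f)=KL(f)/(n\tau)$ and
\begin{align}\label{eq:vhat}
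\widehat v\in\arg\min_{f\in\mathcal V}\Big\{\max_{g\in\mathcal V}\big[T(f,g)-\pen(g)\big]+\pen(f)\Big\}.
\end{align}

\begin{proposition}[Oracle Inequality]\label{prop:oracle}
There are absolute constants $K_0$ and $C$ such that, if Assumption \ref{ass:data} holds and $K\ge K_0$,
\begin{align*}
\E\|\widehat v-v_0\|^2\le{}&\min_{f\in\mathcal V}\big\{6\|f-v_0\|^2+8\,\pen(f)\big\}\\
&+\frac C\tau\inf_{\rho\in\mathbb R^p}\Big\{\|v_0-b'\rho\|^2+\frac{\|\rho\|_1^2}{N}\Big\}+C\Big(\zeta_n^2+\frac1{n\tau}\Big).
\end{align*}
\end{proposition}

Proposition \ref{prop:oracle} involves two approximations of $v_0$. The first, $f$, pays for its complexity, and its error has an absolute constant. The second, $b'\rho$, carries the factor $1/\tau$, but pays only for $\|\rho\|_1^2$ and may have many more terms. No eigenvalue condition is needed, and $\mathcal V$ need not be related to $b$.

\subsection{Mean Square Convergence and Lower Bound}

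For $s=1,\dots,n$, let $\mathcal V_s$ consist of the functions $\cl(b'\rho)$ such that $\|\rho\|_0\le s$ and all entries of $\rho$ lie in $n^{-2}\mathbb Z\cap[-n,n]$. Take
\begin{align}\label{eq:class}
\mathcal V=\mathcal V_n,\qquad L(f)=6\ln p\cdot\min\{s\ge1:f\in\mathcal V_s\}.
\end{align}
Since $|\mathcal V_s|\le(3p^4)^s$, we have $\sum_fe^{-L(f)}\le\sum_{s\ge1}(3/p^2)^s\le1$.

\begin{theorem}[Mean Square Rate for Value Function]\label{thm:upper}
Suppose Assumptions \ref{ass:data} and \ref{ass:sparse} hold. If $\xi=1/2$, suppose also that $\tau N\ge\ln^4n$. Then the estimator \eqref{eq:vhat}--\eqref{eq:class} with $K\ge K_0$ satisfies
\[
\E\|\widehat v-v_0\|^2\le C(\varepsilon_n^2+\zeta_n^2),\qquad
\varepsilon_n^2=\min\big\{1,\ (\tau N)^{-2\xi/(2\xi+1)}+\tau^{-1}N^{-2\xi}\big\},
\]
where $C$ depends only on $(A,\xi,\underline\lambda,K)$.
\end{theorem}

Theorem \ref{thm:upper} implies \eqref{eq:fixed}. The estimator uses none of $A$, $\xi$, $\underline\lambda$ and $\zeta_n$. The next result shows that both terms of $\varepsilon_n^2$ are needed, even when everything except the transition is known.

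\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Fix $A>0$, $\xi>0$, $\underline\lambda\in(0,1/2]$ and $\bar C\ge5$. There are $c>0$ and $n_0$, depending only on $(A,\xi,\bar C)$, with the following property. For all $n\ge n_0$, $n^5\le p\le n^{\bar C}$ and $\beta\in[1/2,1)$, there are a state distribution, a basis and a known reward satisfying Assumptions \ref{ass:data}(2)--(3) and \ref{ass:sparse}(1) such that
\[
\inf_{\widetilde v}\ \sup\ \E\|\widetilde v-v_0\|^2\ge c\,\varepsilon_n^2 .
\]
The infimum is over all estimators based on $n$ i.i.d.\ pairs. The supremum is over the transitions that preserve the state distribution and satisfy Assumption \ref{ass:sparse}(2).
\end{theorem}

For $\xi>1/2$, the first term of $\varepsilon_n^2$ determines the rate. For $\xi<1/2$ there are three regimes in the horizon $1/\tau$:
\[
\varepsilon_n^2\asymp
\begin{cases}
(\tau N)^{-2\xi/(2\xi+1)}, & 1/\tau\le N^{4\xi^2},\\
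\tau^{-1}N^{-2\xi}, & N^{4\xi^2}\le1/\tau\le N^{2\xi},\\
1, & N^{2\xi}\le1/\tau .
\end{cases}
\]
In the setting of Theorem \ref{thm:lower} with $\xi\ne1/2$, uniformly consistent estimation of $v_0$ is thus possible if and only if $(1-\beta)N^{\min\{1,2\xi\}}\to\infty$.

\subsection{Estimators Computable in Polynomial Time}

The criterion \eqref{eq:vhat} requires a search over sparse models. Two simpler estimators avoid it.

The first is a minimum distance Lasso in the form of \citet{CNSingh}. Let $\widehat M=(\widehat\delta(b_1),\dots,\widehat\delta(b_p))'$ and $\widehat G=\Pn\, b(X)b(X)'$, and define
\begin{align}\label{eq:lasso}
\widehat\rho\in\arg\min_{\rho\in\mathbb R^p}\ \rho'\widehat G\rho-2\widehat M'\rho+2r\|\rho\|_1,
\end{align}
with $\widehat\rho=0$ if the minimum is not attained. This is a convex problem.

The second runs \eqref{eq:recursion} once with $w=\widehat\zeta$ and with $X_i$ and $X_{i+}$ interchanged. Let $\bar v$ be the average of the resulting functions $a_1,\dots,a_n$.

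\begin{theorem}[Mean Square Rates in Polynomial Time]\label{thm:poly}
Suppose Assumptions \ref{ass:data} and \ref{ass:sparse} hold. There are constants $C_1\ge1$ and $C$, depending only on $(A,\xi,\underline\lambda)$, such that:

(1) If $\xi>1/2$ and $C_1((\tau N)^{-1/2}+\zeta_n)\le r\le1$, then with probability at least $1-CN^{1-2\xi}-5/p$,
\[
\|b'\widehat\rho-v_0\|^2\le Cr^{4\xi/(2\xi+1)}.
\]
(2) If $\xi<1/2$, $\omega:=(\tau N^{2\xi})^{-1/(2\xi+1)}\le1$ and $\kappa=\omega/24$, then $\E\|\bar v-v_0\|^2\le C(\omega+\zeta_n^2)$.
\end{theorem}

Part (1) covers the range of $\xi$ considered by CNS. When $\zeta_n=O((\tau N)^{-1/2})$, the Lasso with $r\asymp(\tau N)^{-1/2}$ attains the rate $\varepsilon_n^2$ in $n$, $p$ and $\beta$. With a known reward, the estimator in part (2) attains $\varepsilon_n^2$ for fixed $\beta$, and it is consistent whenever $\varepsilon_n\to0$.

\subsection{Automatic Estimation of Dynamic Dual Representation}

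Let the i.i.d.\ observations $Z_i$ include $(X_i,X_{i+})$. Let $m$ be a known functional with $\E[m(Z,f)]=\langle w_0,f\rangle$, where $w_0$ may be unknown. The dynamic dual representation of CNS is the solution $\alpha_0$ of
\[
\alpha_0(X_+)=w_0(X_+)+\beta\E[\alpha_0(X)\mid X_+].
\]
To estimate $\tau\alpha_0$, interchange $X_i$ and $X_{i+}$ throughout and replace \eqref{eq:deltahat} by $n^{-1}\sum_im(Z_i,a_i)$. No formula for $w_0$ is used.

\begin{corollary}[Mean Square Rate for Dynamic Dual Representation]\label{cor:dual}
Suppose Assumption \ref{ass:data}(1) and (3) hold. Suppose that, after dividing $m$ by a constant, $|w_0|\le1$ and
\[
|m(Z,f)|\le\sup_x|f(x)|,\qquad \E[m(Z,f)^2]\le\|f\|^2\quad\text{for all bounded } f.
\]
Then Propositions \ref{prop:metric} and \ref{prop:oracle} and Theorems \ref{thm:upper} and \ref{thm:poly}(1) hold with $\zeta_n=0$ and with $\tau\alpha_0$ in place of $v_0$, including in Assumption \ref{ass:sparse}. Theorem \ref{thm:lower} also holds for $\tau\alpha_0$, with $m(Z,f)=w_0(X)f(X)$ and $w_0$ known.
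\end{corollary}

The conditions on $m$ cover bounded weights and, under overlap, the counterfactual welfare of CNS with known group probabilities. They exclude functionals that differentiate $f$.

\subsection{Discussion}

\begin{remark}[Comparison of assumptions]\label{rm:compare}
We assume a bounded reward, which CNS impose in their Assumption C.3 but do not list for Theorem 7.1. We use stationarity, as does their proof. Our upper bounds use Assumption \ref{ass:sparse}(2) only for $s\le n$, while the argument of CNS uses it up to $\bar s\asymp n^{2d_V/(2\xi+1)}$. Suppose it is granted only up to $\bar s$, with $\beta$ fixed, $\xi>1/2$ and $p$ polynomial in $n$. Taking both approximations in Proposition \ref{prop:oracle} to have about $\bar s$ terms gives $\|\widehat V-V_0\|=O_P(\bar s^{-\xi}+\zeta_n)$. This is \eqref{eq:cns} without the factor $n^c$ and without the condition on the operator.
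\end{remark}

\begin{remark}[The operator cannot be estimated]\label{rm:operator}
For fixed $\beta\ge1/2$ and any $\xi$, no estimator of the transition operator is consistent in operator norm uniformly over the class in Theorem \ref{thm:lower}. This is shown at the end of Appendix \ref{app:lower}. The operator condition of CNS is therefore a real restriction on that class.
\end{remark}

\begin{remark}[Rate condition for inference]
Let $\beta$ be fixed, $p$ polynomial in $n$ and the reward known. Let $V_0$ and $\alpha_0$ have sparsity indices $\xi_V$ and $\xi_\alpha$. By Theorem \ref{thm:upper} and Corollary \ref{cor:dual}, the condition $n^{1/2}\|\widehat V-V_0\|\|\widehat\alpha-\alpha_0\|=o_P(1)$ in Assumption C.5 of CNS holds whenever
\[
\frac{\xi_V}{2\xi_V+1}+\frac{\xi_\alpha}{2\xi_\alpha+1}>\frac12,\qquad\text{that is,}\qquad\xi_V\xi_\alpha>\frac14 .
\]
This is the product rate condition of the static problem \citep{BCNZ}. CNS need both indices above $1/2$, together with fast rates for the forward and backward operators.
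\end{remark}

\section{Conclusions}\label{sec:concl}

An approximately sparse value function can be estimated at the regression rate without learning the transition. The cost of a long horizon is given by \eqref{eq:rate}, and its form changes at $\xi=1/2$. Several questions remain open. For $\xi\le1/2$, we do not know whether the optimal dependence on $\beta$ can be attained in polynomial time. For $\xi=1/2$ and $\tau N<\ln^4n$, our bounds differ by logarithmic factors. The lower bound concerns two-period panels with $p\ge n^5$, and longer panels or smaller bases may permit faster rates.

\appendix

\section{Proofs of Upper Bounds}\label{app:upper}

Let $\E_i$ denote expectation given the first $i-1$ observations. The constant $C$ may change from line to line. It is absolute in the proofs of the two propositions.

We use two standard inequalities. First, for $q\ge2$ and $S,g\in\mathbb R^p$ \citep[see][]{DGVW},
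\begin{align}\label{eq:smooth}
\Psi(S+g)\le\Psi(S)+g'\nabla\Psi(S)+\frac{q-1}2\|g\|_q^2 .
\end{align}
Second, let $U_i$ depend on the first $i$ observations, and let $\lambda>0$ be a constant with $\lambda|U_i|\le1$. Then with probability at least $1-e^{-t}$,
\begin{align}\label{eq:freedman}
\sum_{i=1}^n(U_i-\E_iU_i)\le\lambda\sum_{i=1}^n\E_iU_i^2+t/\lambda .
\end{align}
Indeed, $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E_i\exp\{\lambda(U_i-\E_iU_i)-\lambda^2\E_iU_i^2\}\le1$, and Markov's inequality applies to the product.

\begin{proof}[Proof of Proposition \ref{prop:metric}]
Step 1 gives an inequality that holds on every sample path. Step 2 bounds the residuals and their correlation with the basis. Step 3 bounds the error. Within the $i$th summand, write $a=a_i(X_i)$, $a_+=a_i(X_{i+})$ and $w_+=w(X_{i+})$.

\textbf{Step 1.} We show that, for every $\kappa>0$,
\begin{align}\label{eq:path}
\eta\Psi(S_n)\le\sum_{i=1}^n\big[a_i(X_{i+})d_i+\kappa d_i^2\big].
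\end{align}
Let $z=\eta\,b(X_{i+})'\nabla\Psi(S_{i-1})$, so that $a_+=\cl(z)$. Since $\|b(x)\|_q^2\le p^{2/q}=e$, inequality \eqref{eq:smooth} gives
\[
\eta\Psi(S_i)-\eta\Psi(S_{i-1})\le zd_i+\kappa d_i^2 .
\]
If $z>1$, then $a_+=1$ and $d_i\le\tau+\beta-1=0$. If $z<-1$, then $a_+=-1$ and $d_i\ge0$. Hence $zd_i\le a_+d_i$ in all cases, and summing gives \eqref{eq:path}.

\textbf{Step 2.} Define
\[
Q_i=d_i^2+\tau a^2+\tau w_+^2\le6,\qquad D_i=a^2-a_+^2,\qquad \Gamma=n\tau\|w\|^2+t .
\]
The function $a_i$ depends only on earlier observations, so stationarity gives $\E_iD_i=0$. By convexity of the square,
\[
2a_+d_i+d_i^2=(\tau w_++\beta a)^2-a_+^2\le\tau w_+^2-\tau a^2+D_i .
\]
Therefore $2a_+d_i+\frac12d_i^2\le\frac32\tau w_+^2-\frac12Q_i+D_i$. With $\kappa=1/4$, inequality \eqref{eq:path} yields
\[
2\eta\Psi(S_n)+\frac14\sum_iQ_i\le\sum_iU_i,\qquad U_i=\frac32\tau w_+^2-\frac14Q_i+D_i .
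\]
From $a-a_+=d_i+\tau a-\tau w_+$ we get $D_i^2\le4(a-a_+)^2\le12Q_i$. Also $|U_i-D_i|\le\min\{\frac32,\frac54Q_i\}$. Thus $|U_i|\le3$ and $U_i^2\le28Q_i$. By \eqref{eq:freedman} with $\lambda=1/224$, with probability at least $1-e^{-t}$,
\[
\sum_iU_i\le\frac32n\tau\|w\|^2-\frac18\sum_i\E_iQ_i+224t .
\]
Since $\|S_n\|_\infty^2\le2\Psi(S_n)$, on this event
\begin{align}\label{eq:energy}
\|S_n\|_\infty^2\le C\Gamma\ln p,\qquad\sum_iQ_i\le C\Gamma,\qquad\sum_i\E_iQ_i\le C\Gamma .
\end{align}

\textbf{Step 3.} Let $H_i=\tau a_i(X_i)\zeta_0(X_i)+d_iv_0(X_{i+})$. Stationarity and \eqref{eq:bellman} give
\[
\E_i[d_iv_0(X_{i+})]=\tau\delta(w)+\E_i\big[a_i(X_i)(\beta v_0(X_{i+})-v_0(X_i))\big]=\tau\delta(w)-\tau\langle a_i,\zeta_0\rangle .
\]
Hence $\E_iH_i=\tau\delta(w)$. Because $|v_0|\le1$, we have $|H_i|\le3$ and $\E_iH_i^2\le2\E_iQ_i$. Apply \eqref{eq:freedman} to $\pm H_i$ with $\lambda=\frac13\sqrt{t/\Gamma}$. With probability at least $1-3e^{-t}$, both \eqref{eq:energy} and
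\[
\Big|\sum_iH_i-n\tau\delta(w)\Big|\le C\sqrt{t\Gamma}
\]
hold. By the definitions of $H_i$ and $S_n$,
\[
n\tau\widehat\delta(w)=\sum_iH_i-\rho'S_n-\sum_id_i\,(v_0-b'\rho)(X_{i+})+\tau\sum_ia_i(X_i)(\widehat\zeta-\zeta_0)(X_i).
\]
By H\"older's inequality and \eqref{eq:energy}, the last three terms are at most $C\sqrt\Gamma$ times, respectively,
\[
\|\rho\|_1\sqrt{\ln p},\qquad\big(n\,\Pn(v_0-b'\rho)^2(X_+)\big)^{1/2},\qquad\big(n\tau\,\Pn(\widehat\zeta-\zeta_0)^2(X)\big)^{1/2}
\]
in absolute value. Each of these is at most $\sqrt{n\tau}B_\rho$. Dividing by $n\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Fix $\rho$ and $t>0$. Write $R(f)=\|f-v_0\|^2$ and $t_{fg}=L(f)+L(g)+t$.

\textbf{Step 1.} Apply Proposition \ref{prop:metric} to $w=(g-f)/2$ at level $t_{fg}$. Apply \eqref{eq:freedman} at the same level, with $\lambda=1/32$, to $\pm(f^2-g^2)(X_i)$, whose second moment is at most $4\|f-g\|^2$. By the AM-GM inequality, for an absolute constant $K_0$ and with probability at least $1-5e^{-t_{fg}}$,
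\[
|T(f,g)-R(f)+R(g)|\le\frac14\|f-g\|^2+K_0\Big(\frac{t_{fg}}{n\tau}+B_\rho^2\Big).
\]
Let $\Xi=K_0(t/(n\tau)+B_\rho^2)$. By a union bound, with probability at least $1-5e^{-t}$, all $f,g\in\mathcal V$ satisfy
\[
|T(f,g)-R(f)+R(g)|\le\tfrac12R(f)+\tfrac12R(g)+\pen(f)+\pen(g)+\Xi .
\]

\textbf{Step 2.} On this event, the criterion in \eqref{eq:vhat} at any $f$ is at most $\frac32R(f)+2\pen(f)+\Xi$. At $\widehat v$ it is at least
\[
T(\widehat v,f)-\pen(f)+\pen(\widehat v)\ge\tfrac12R(\widehat v)-\tfrac32R(f)-2\pen(f)-\Xi .
\]
Hence $R(\widehat v)\le6R(f)+8\pen(f)+4\Xi$. The variable $R(\widehat v)-6R(f)-8\pen(f)-4K_0B_\rho^2$ therefore exceeds $4K_0t/(n\tau)$ with probability at most $5e^{-t}$, and its mean is at most $20K_0/(n\tau)$. Finally,
\[
\E B_\rho^2=\tau^{-1}\big(\|v_0-b'\rho\|^2+\|\rho\|_1^2/N\big)+\zeta_n^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Size of Sparse Approximations]\label{lem:l1}
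Suppose Assumptions \ref{ass:data} and \ref{ass:sparse} hold, and let $\rho_s$ attain $\sigma_s$. Then $\|\rho_s\|_2\le\underline\lambda^{-1/2}$. If $k\le p$ is a power of two, $\|\rho_k\|_1$ is at most $Ck^{1/2-\xi}$, $C\ln(2k)$ or $C$ according as $\xi<1/2$, $\xi=1/2$ or $\xi>1/2$. In the last case, $\|\rho_k-\rho_s\|_1\le Cs^{1/2-\xi}$ for all powers of two $s\le k$.
\end{lemma}

\begin{proof}
The function $b'\rho_s$ is an orthogonal projection of $v_0$, so $\|b'\rho_s\|\le1$. This gives the first claim. The vector $\rho_{2s}-\rho_s$ has at most $3s$ nonzero entries, so
\[
\|\rho_{2s}-\rho_s\|_1\le(3s/\underline\lambda)^{1/2}(\sigma_s+\sigma_{2s})\le Cs^{1/2-\xi}.
\]
Summing over powers of two gives the other claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We always have $\|\widehat v-v_0\|^2\le4$. We may therefore assume $\tau N\ge1$ and $n\ge\underline\lambda^{-1/2}$, since otherwise $\varepsilon_n$ is bounded away from zero.

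Let $s=\lceil(\tau N)^{1/(2\xi+1)}\rceil\le n$. Rounding the entries of $\rho_s$ to the grid changes $b'\rho_s$ by at most $1/n$, and clipping cannot increase the distance to $v_0$. This gives $f\in\mathcal V_s$ with
\[
\|f-v_0\|^2+\pen(f)\le2A^2s^{-2\xi}+\frac2{n^2}+\frac{6Ks}{\tau N}\le C(\tau N)^{-2\xi/(2\xi+1)}.
\]
The term $1/(n\tau)$ obeys the same bound.

Let $k$ be the largest power of two not exceeding $N$. By Lemma \ref{lem:l1},
\[
\frac1\tau\Big(\sigma_k^2+\frac{\|\rho_k\|_1^2}N\Big)\le C\begin{cases}\tau^{-1}N^{-2\xi},&\xi<1/2,\\(\tau N)^{-1}\ln^2n,&\xi=1/2,\\(\tau N)^{-1},&\xi>1/2.\end{cases}
\]
Under the stated conditions, the last two expressions are at most $(\tau N)^{-2\xi/(2\xi+1)}$. Proposition \ref{prop:oracle} now gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Steps 1 and 2 prove part (1), and Step 3 proves part (2).

\textbf{Step 1.} Let $\epsilon=(\tau N)^{-1/2}\le1$. Let $k$ be the largest power of two not exceeding $N$, and put $\bar\rho=\rho_k$. Then $\|\bar\rho\|_1\le C$ and $\sigma_k\le CN^{-\xi}\le C\epsilon$.

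By Markov's inequality, $\Pn(v_0-b'\bar\rho)^2(X_+)\le1/N$ except with probability $CN^{1-2\xi}$. By \eqref{eq:freedman} with $\lambda=1/4$, $\Pn(\widehat\zeta-\zeta_0)^2(X)\le2\zeta_n^2+4/N$ except with probability $1/p$. On these events $B_{\bar\rho}\le C(\epsilon+\zeta_n)$. Apply Proposition \ref{prop:metric} with $t=2\ln p$ to each $b_j$, and Hoeffding's inequality to each entry of $\widehat G$. Except with further probability $4/p$,
\[
\|\widehat M-\E[b(X)v_0(X)]\|_\infty\le C(\epsilon+\zeta_n),\qquad\max_{j,l}|\widehat G_{jl}-G_{jl}|\le C\epsilon .
\]
Also $\|\E[b(X)v_0(X)]-G\bar\rho\|_\infty\le\sigma_k$. For $C_1$ large enough, it follows that $\|\widehat M-\widehat G\bar\rho\|_\infty\le r/2$.

\textbf{Step 2.} On these events the criterion in \eqref{eq:lasso} is at least $r\|\rho\|_1-\bar\rho'\widehat G\bar\rho$, so its minimum is attained. Let $\Delta=\widehat\rho-\bar\rho$. Comparing the criterion at $\widehat\rho$ and $\bar\rho$ gives
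\[
0\le\Delta'\widehat G\Delta\le r\|\Delta\|_1+2r(\|\bar\rho\|_1-\|\widehat\rho\|_1).
\]
By the triangle inequality, for every index set $J$,
\begin{align}\label{eq:cone}
\|\Delta\|_1\le4\|\Delta_J\|_1+4\|\bar\rho_{J^c}\|_1 .
\end{align}
Taking $J$ empty gives $\|\Delta\|_1\le C$. The first-order condition gives $\|\widehat G\widehat\rho-\widehat M\|_\infty\le r$. Hence $\|G\Delta\|_\infty\le3r/2+C\epsilon\|\Delta\|_1\le Cr$.

Let $s$ be the largest power of two not exceeding $r^{-2/(2\xi+1)}$. Then $s\le k$, because $1\le r^{-2}\le N$. Let $J$ be the support of $\rho_s$. Lemma \ref{lem:l1} gives $\|\bar\rho_{J^c}\|_1\le Cs^{1/2-\xi}$. By \eqref{eq:cone} and the eigenvalue condition,
\[
\|b'\Delta\|^2\le\|G\Delta\|_\infty\|\Delta\|_1\le Cr\big(\sqrt s\,\|b'\Delta\|+s^{1/2-\xi}\big).
\]
Thus $\|b'\Delta\|^2\le C(r^2s+rs^{1/2-\xi})\le Cr^{4\xi/(2\xi+1)}$. Since $\sigma_k\le Cr$, part (1) follows.

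\textbf{Step 3.} Now $d_i=\tau\widehat\zeta(X_i)+\beta a_i(X_{i+})-a_i(X_i)$ and $S_n=\sum_ib(X_i)d_i$. Note that $\omega N=(N/\tau)^{1/(2\xi+1)}\in[1,N]$. Let $k$ be the largest power of two not exceeding $\omega N$. Combining \eqref{eq:path} with $\rho_k'S_n\le\eta\Psi(S_n)+\|\rho_k\|_1^2/(2\eta)$ gives
\begin{align}\label{eq:regret}
\sum_i(b'\rho_k-a_i)(X_i)\,d_i\le\frac{\|\rho_k\|_1^2}{2\eta}+\kappa\sum_id_i^2 .
\end{align}
With $\Delta_i=v_0-a_i$, decompose
\[
d_i=\lambda_i+\tau(\widehat\zeta-\zeta_0)(X_i)+\big[\Delta_i(X_i)-\beta\Delta_i(X_{i+})\big],\qquad\lambda_i=\tau\zeta_0(X_i)+\beta v_0(X_{i+})-v_0(X_i).
\]
By \eqref{eq:bellman}, $\E[\lambda_i\mid X_i]=0$ and $\E\lambda_i^2=\beta^2\|v_0\|^2-\|v_0-\tau\zeta_0\|^2\le2\tau$. Let $\mathcal E_i=\E_i[\Delta_i(X_i)(\Delta_i(X_i)-\beta\Delta_i(X_{i+}))]$. Stationarity gives
\[
\mathcal E_i\ge\tau\|\Delta_i\|^2,\qquad\E_i\big[(\Delta_i(X_i)-\beta\Delta_i(X_{i+}))^2\big]\le2\mathcal E_i .
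\]
Hence $\E_id_i^2\le18\tau+6\mathcal E_i$. By the Cauchy--Schwarz inequality,
\[
\E_i[(b'\rho_k-a_i)(X_i)d_i]\ge\mathcal E_i-\zeta_n\sqrt{\tau\mathcal E_i}-\sigma_k\big(\tau\zeta_n+\sqrt{2\mathcal E_i}\big)\ge\tfrac12\mathcal E_i-C(\tau\zeta_n^2+\sigma_k^2).
\]
Take expectations in \eqref{eq:regret} and use $6\kappa\le1/4$. By Jensen's inequality,
\[
\tau\,\E\|\bar v-v_0\|^2\le\frac1n\sum_i\E\,\mathcal E_i\le C\Big(\tau\zeta_n^2+\omega\tau+\sigma_k^2+\frac{\|\rho_k\|_1^2}{\omega N}\Big).
\]
By Lemma \ref{lem:l1}, the last two terms are at most $C(\omega N)^{-2\xi}=C\omega\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dual}]
After $X$ and $X_+$ are interchanged, $\tau\alpha_0$ solves \eqref{eq:bellman} with reward $w_0$. Steps 1 and 2 in the proof of Proposition \ref{prop:metric} do not involve the reward. In Step 3, replace $a_i(X_i)\zeta_0(X_i)$ by $m(Z_i,a_i)$ in the definition of $H_i$. The conditions on $m$ preserve the three properties $\E_iH_i=\tau\delta(w)$, $|H_i|\le3$ and $\E_iH_i^2\le2\E_iQ_i$, and the term in $\widehat\zeta-\zeta_0$ is absent. The other upper bounds listed use $\widehat\delta$ only through Proposition \ref{prop:metric}. For the lower bound, interchange $X$ and $X_+$ in Appendix \ref{app:lower} and take $w_0=\zeta_0$.
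\end{proof}

\section{Proof of Lower Bound}\label{app:lower}

We use the methods of Le Cam and Fano in the following forms \citep[Chapter 2]{Tsybakov}.

(a) Suppose a scalar parameter has one value under a law $P_0$, and another value, at distance $g$, under every component of a mixture $\bar P$. If $\chi^2(\bar P,P_0)\le1$, the minimax mean square error is at least $g^2/16$.

(b) Suppose $M$ laws have parameters at mutual distance at least $g$, and each has Kullback--Leibler divergence at most $\frac12\ln M-\ln2$ from a common law. Then the minimax mean square error is at least $g^2/8$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Step 1 describes the models. Steps 2--5 prove the bound $c\min\{1,\tau^{-1}N^{-2\xi}\}$. Step 6 proves the bound $c\min\{1,(\tau N)^{-2\xi/(2\xi+1)}\}$. Together they give the theorem. Throughout, $n$ is large, so that $N\ge\sqrt n$, and constants do not depend on $\beta$. It suffices to verify Assumption \ref{ass:sparse}(2) with some constant $A_0(\xi,\bar C)$, because the reward can then be multiplied by $\min\{1,A/A_0\}$.

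\textbf{Step 1. (Models)} Let $d=\lfloor\sqrt p/2\rfloor$. The state is $X=(Y,W)$, uniform on $(\mathbb R/2\pi\mathbb Z)\times\{-1,1\}^d$, and the reward is $\zeta_0=\cos Y$. The basis contains the $d^2+d+2\le p$ functions
\[
\cos(Y)\prod_{j\in I}W_j,\qquad\sin(Y)\prod_{j\in I}W_j,\qquad|I|\le2,
\]
and is completed by $\cos2Y,\cos3Y,\dots$. Its Gram matrix is one half of the identity.

In every model $Y_+=Y+J$ modulo $2\pi$, where $Y$ is independent of $(W,W_+,J)$ and $W_+$ is uniform. The state distribution is then stationary. By \eqref{eq:bellman}, $v_0=\operatorname{Re}(e^{\ii Y}F(W))$, where $\ii=\sqrt{-1}$ and $F$ is the unique solution of
\begin{align}\label{eq:F}
F(W)=\tau+\beta\E[e^{\ii J}F(W_+)\mid W].
\end{align}

For an integer $k\le Cn$, fix $k$ disjoint blocks in $\{1,\dots,d\}$, each of size $\ell=\lfloor d/k\rfloor\ge\sqrt p/(8k)$. Let $\mathcal S_k$ be the family of sets consisting of one index from each block. For $S\in\mathcal S_k$, put
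\[
u_S(W)=k^{-1/2}\sum_{j\in S}W_j .
\]
Then $\E u_S^2=1$, $\E u_S^4\le3$ and $\E e^{tu_S}\le e^{t^2/2}$. In particular, every moment of $u_S$ is bounded uniformly in $k$. H\"older's inequality gives $\E|u_S|\ge3^{-1/2}$.

\textbf{Step 2. (Hidden serial correlation)} Let $C_*=2e^8$, and let $k$ be the smallest odd integer with $k\ge20C_*N$. For $S\in\mathcal S_k$, put
\[
h=\sqrt\tau,\qquad\gamma=\min\{h/8,k^{-\xi}\},\qquad x=\gamma u_S(W),\qquad\psi=(\ii x-x^2)1\{|x|\le1/2\}.
\]
Given $W$, let $J_0$ take the two values $\arg(1+\psi)\pm\arccos|1+\psi|$ with equal probability. For $|x|>1/2$ this gives $J_0=0$. For $|x|\le1/2$ we have $|1+\psi|^2=1-x^2+x^4\in[1-x^2,1]$, so $\arccos|1+\psi|\le\pi|x|/2$, while $|\arg(1+\psi)|\le4|x|/3$. Hence
\[
\E[e^{\ii J_0}\mid W]=1+\psi,\qquad|J_0|\le3|x|\le h|u_S(W)| .
\]
In model $S$, let $(W,J_0)$, $W_+$ and $U$ be independent, where $U$ has density $e^{-|t|}/2$. Set
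\[
J=J_0+h\sgn u_S(W_+)+hU .
\]
The sign is never zero because $k$ is odd. The index $u_S$ thus links the increment of $Y$ on entering a state with the increment on leaving it.

The marginal law of $J$ does not depend on $S$. In the null model, $J$ has this same law, and $J$, $W$ and $W_+$ are independent.

\textbf{Step 3. (Separation)} Let $\mu_j=\E[|x|^j1\{|x|\le1/2\}]$ and $\phi=\E e^{\ii hU}=(1+\tau)^{-1}$. Define
\[
\theta=\phi(1-\mu_2)\cos h,\qquad\nu=\phi\mu_1\sin h .
\]
By symmetry of $u_S$, $\E\psi=-\mu_2$ and $\E[\psi\sgn u_S(W)]=\ii\mu_1$. Therefore
\[
\E e^{\ii J}=\theta,\qquad\phi\,\E\big[e^{\ii h\sgn u_S(W)}(1+\psi)\big]=\theta-\nu .
\]
Substitution shows that the solutions of \eqref{eq:F} in the null model and in model $S$ are
\[
F_0=\tau+\frac{\beta\tau\theta}{1-\beta\theta},\qquad F_S=\tau+\Lambda(1+\psi),\qquad\Lambda=\frac{\beta\tau\phi\cos h}{1-\beta\theta+\beta\nu}\in[0,1].
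\]
Consequently,
\[
F_0-\E F_S=\frac{\beta^2\tau\theta\nu}{(1-\beta\theta)(1-\beta\theta+\beta\nu)} .
\]
Since $\tau\le1/2$ and $\mu_2\le\tau/64$, we have $\theta\ge1/3$ and $1-\theta\le2\tau$. Thus $1-\beta\theta\le3\tau$. Next, $\gamma\ge\mu_1\ge\E|x|-2\E x^2\ge\gamma/4$, which gives $\gamma h/12\le\nu\le\tau$. It follows that $F_0-\E F_S\ge c\gamma/h$.

The scalar parameter $\langle\cos Y,v_0\rangle=\operatorname{Re}\E F/2$ is therefore the same in all models $S$. Its squared distance from the null value is at least
\begin{align}\label{eq:gap}
c\gamma^2/\tau\ge c'\min\{1,\tau^{-1}N^{-2\xi}\}.
\end{align}

\textbf{Step 4. (Sparsity)} In the null model $v_0$ is a multiple of $\cos Y$. In model $S$, replace $\psi$ in $F_S$ by $0$, by $\ii x$, or by $\ii x-x^2$. The resulting approximations of $v_0$ use at most $1$, $k+1$ and $2k^2$ basis functions. For every integer $j\ge2$,
\[
|\psi|\le2|x|,\qquad|\psi-\ii x|\le2x^2,\qquad|\psi-\ii x+x^2|\le|2x|^j .
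\]
Because $\gamma\le k^{-\xi}$, the three errors are at most $Ck^{-\xi}$, $Ck^{-2\xi}$ and $C_jk^{-j\xi}$. Take $j=\lceil2\bar C\rceil$, so that $k^j\ge p$. Use the first approximation for $s\le k$, the second for $k<s\le2k^2$, and the third for $2k^2<s\le p$. This gives $\sigma_s\le A_0s^{-\xi}$ for all $s\le p$.

\textbf{Step 5. (Indistinguishability)} Revealing $J$ as a real number can only help the estimator. Let $L_S$ be the likelihood ratio of model $S$ to the null for one observation $(Y,W,W_+,J)$.

Given $(W,W_+,J_0)$, the variable $J$ is a shift of $hU$ by at most $h(1+|u_S(W)|)$. Hence the density of $J$ given $(W,W_+)$, divided by the density of $hU$, lies between $e^{-1-|u_S(W)|}$ and $e^{1+|u_S(W)|}$. By Jensen's inequality, the same ratio for the marginal density of $J$ is at least $e^{-2}$. Writing $\E_0$ for expectation under the null,
\[
L_S\le e^{3+|u_S(W)|},\qquad\E_0L_S^2\le2e^8=C_* .
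\]

Under the null and given $J$, the pairs $(W_j,W_{+j})$ are i.i.d. The ratio $L_S$ is a symmetric function of the pairs with $j\in S$. This function is the same for every $S$ and has conditional mean one. Let $o=|S\cap S'|$. The orthogonal decomposition of a symmetric function \citep{Hoeffding} gives
\[
\E_0[L_SL_{S'}\mid J]=1+\sum_{j=1}^o\binom oj\varsigma_j(J),
\]
where $\varsigma_j(J)\ge0$ is the conditional variance of a component of order $j$. Since $\binom oj\le\frac ok\binom kj$, comparison with the case $S'=S$ yields $\E_0[L_SL_{S'}]\le1+C_*o/k$.

Let $\bar P$ be the law of the sample when $S$ is drawn uniformly from $\mathcal S_k$, and $P_0$ its null law. For two independent draws $S$ and $S'$, the overlap $o$ is binomial with parameters $k$ and $1/\ell$. Therefore
\[
1+\chi^2(\bar P,P_0)=\E\big[(\E_0L_SL_{S'})^n\big]\le\E e^{C_*no/k}\le\exp\Big(\frac k\ell e^{C_*n/k}\Big).
\]
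Here $e^{C_*n/k}\le p^{1/20}$ and $k/\ell\le Cn^2p^{-1/2}\le Cp^{-1/10}$. Thus $\chi^2(\bar P,P_0)\le1$ for large $n$. Since $\|\widetilde v-v_0\|\ge|\langle\cos Y,\widetilde v-v_0\rangle|$, fact (a) and \eqref{eq:gap} give the first bound.

\textbf{Step 6. (Heterogeneous persistence)} Now let $k=\lceil(\tau N)^{1/(2\xi+1)}\rceil$ and $\gamma=c_1k^{-\xi}$, where $c_1\le1/56$ is a small constant. For $S\in\mathcal S_k$, let $g_S$ be $\gamma u_S$ clipped to $[-1/8,1/8]$, and put $F_S=3/4+g_S$. Set $W_+=W$. Given $W$, let $J=\pi$ with probability
\[
\varpi_S(W)=\frac\tau{2\beta}\Big(\frac1{F_S(W)}-1\Big)\in\Big[\frac\tau{14},\frac{3\tau}5\Big],
\]
and $J=0$ otherwise. Then $F_S$ solves \eqref{eq:F}. For every integer $j\ge1$,
\begin{align}\label{eq:trunc}
|g_S-\gamma u_S|\le8^{j-1}|\gamma u_S|^j .
\end{align}

We first check sparsity. For $s\le k$, the function $\frac34\cos Y$ gives $\sigma_s\le\gamma\le s^{-\xi}$. For $s>k$, we have $\sigma_s\le\|g_S-\gamma u_S\|$. If $\xi\ge1/2$, this is zero because $|\gamma u_S|\le c_1$. If $\xi<1/2$, we may assume $\tau\ge N^{-2\xi}$, since otherwise Step 5 already gives a constant lower bound. Then $k\ge N^{(1-2\xi)/(1+2\xi)}$, so $k^j\ge p$ for some $j$ depending only on $(\xi,\bar C)$. By \eqref{eq:trunc}, $\sigma_s\le Cp^{-\xi}\le Cs^{-\xi}$.

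Each $S$ shares more than $k/2$ indices with at most $2^k\ell^{k/2}$ of the $\ell^k$ members of $\mathcal S_k$. Greedy selection gives $M\ge(\ell/4)^{k/2}$ sets with pairwise overlaps at most $k/2$. For large $n$, $\ln M\ge k\ln p/10$. Any two of these sets satisfy $\|u_S-u_{S'}\|\ge1$. Inequality \eqref{eq:trunc} with $j=2$ gives $\|g_S-\gamma u_S\|\le\gamma/4$. The corresponding functions $v_0=F_S\cos Y$ are therefore at distance at least $\gamma/\sqrt8$.

Let $\varpi_*$ be the switching probability that corresponds to $F=3/4$. Then $|\varpi_S-\varpi_*|\le3\tau|g_S|$. The divergence of the sample law in model $S$ from this reference model is at most
\[
n\,\E\frac{(\varpi_S-\varpi_*)^2}{\varpi_*(1-\varpi_*)}\le Cn\tau\gamma^2\le Cc_1^2k\ln p .
\]
For $c_1$ small enough, fact (b) gives the bound $c\gamma^2\ge c'\min\{1,(\tau N)^{-2\xi/(2\xi+1)}\}$.
\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{rm:operator}]
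Consider the models of Step 2 and the function $f=e^{\ii Y}\sgn u_S(W)$, which has norm one. Under the null, $\E[f(X_+)\mid X]=0$. In model $S$, its modulus is $\phi|1+\psi|\sin h\ge h/4$. Every alternative operator is thus at distance at least $\sqrt\tau/4$ from the null operator. A uniformly consistent estimator would give a consistent test of $P_0$ against $\bar P$, contrary to Step 5.
\end{proof}

\end{document}
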